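\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hZ}{\hat Z}

\begin{document}

\title{\bf Duplicated particles and the rate of convergence of ABC sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) with Markov chain moves is a standard way to make approximate Bayesian computation (ABC) cheaper than rejection sampling. We determine its rate of convergence when the tolerance $\varepsilon$ tends to zero and the number $N$ of particles grows as a power of $1/\varepsilon$. We assume a uniform ABC kernel, a $d$-dimensional summary with log-Lipschitz density, resampling that keeps all survivors, and early rejection moves whose acceptance probability is of order $\varepsilon^d$ uniformly in the parameter. The tuning may be adaptive, provided that the proposal settles down, and so does the effort spent on moves per halving of $\varepsilon$. The squared Monte Carlo error is then $N^{-1+o(1)}\min(N,\varepsilon^{-d})^{(1-2b)_+}$, for nondegenerate bounded test functions and all but a vanishing fraction of final tolerances. The constant $b$ is explicit and never exceeds the cost of the sampler relative to rejection ABC. Hence, whenever such a sampler is more than twice as cheap as rejection, it converges at a polynomially slower rate. The rule that keeps a proportion $\gamma$ of unique particles is covered, and has a phase transition at an explicit $\gamma_c\ge 2\log 2-1$. Under a spectral gap condition, a schedule that makes more moves early restores the root-$N$ rate. In a Gaussian example it also keeps an arbitrarily large saving over rejection.
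\end{abstract}

\section{Introduction}

Many statistical models can be simulated although their likelihood cannot be evaluated. Approximate Bayesian computation (ABC) fits such a model by keeping the parameter values whose simulated summaries fall within a tolerance $\varepsilon$ of the observed ones. When the parameters are drawn from the prior, the cost of accuracy is well understood. With $d$ summaries and the best choice of $\varepsilon$, the error of rejection ABC decays like $\mathrm{cost}^{-2/(d+4)}$ (Barber et al., 2015).

Rejection is wasteful when the prior is diffuse, and other samplers are usually preferred. Marjoram et al.\ (2003) introduced ABC Markov chain Monte Carlo (MCMC), and Picchini (2014) reordered its steps so that some proposals are rejected before any data are simulated. Drovandi and Pettitt (2011) and Del Moral et al.\ (2012) used ABC-MCMC moves inside sequential Monte Carlo (SMC) samplers that lower the tolerance adaptively. Because few moves are accepted, these samplers accumulate copies of the same particle, as Lenormand et al.\ (2013) documented. Bernton et al.\ (2019) therefore chose each tolerance so as to keep a fixed proportion of unique particles. This rule was taken up by Everitt and Rowi\'nska (2021) and Prangle et al.\ (2025). Cao et al.\ (2024) combined it with early rejection and a Gaussian process model of the discrepancy, and used the proportion of unique particles as an index of the quality of the output. Their work is the starting point of ours.

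Existing theory does not say how accurate these samplers are at small tolerances. The limit theorems for adaptive SMC of Beskos et al.\ (2016) and C\'erou and Guyader (2016) keep the final target fixed. The finite-sample results of Eberle and Marinelli (2013) and Le Fay et al.\ (2026) are upper bounds, which apply when enough moves are made for the kernel to mix. ABC-MCMC mixes badly in the tails of the posterior (Lee and {\L}atuszy\'nski, 2014), and the usual tuning rules do not aim at mixing there. To our knowledge, no sharp rate is known for these samplers as $\varepsilon\to0$.

In this article, we find the rate, up to factors $N^{o(1)}$, when the number $N$ of particles is polynomial in $1/\varepsilon$. We work with a uniform kernel, resampling that keeps all survivors, and the regularity conditions of Section 2, which hold for smooth positive models with compact priors. We call a tuning \emph{steady} if its proposal converges and it spends an asymptotically constant effort on moves each time $\varepsilon$ is halved. Theorem \ref{th:error} shows that the error of a steady sampler is governed by one number $b$, and that the root-$N$ exponent holds exactly when $b\ge1/2$. Theorem \ref{th:cost} shows that $b$ is at most the cost of the sampler divided by the cost of $N$ rejection draws, for every proposal. A steady sampler therefore cannot have both the rate of rejection ABC and a saving of more than a factor two. As the apparent saving grows, its best exponent tends to $2/(2d+4)$, which is that of rejection with twice as many summaries. Theorem \ref{th:rules} proves that the unique particle rule and an acceptance rule are steady, and computes $b$ for both. Theorem \ref{th:front} gives a schedule that is not steady and, under a spectral gap condition, avoids the loss.

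The mechanism is an old one. Families that grow exponentially for an exponentially distributed time have power-law sizes (Yule, 1925; Reed and Hughes, 2002). Our contribution is to show that such families determine the error of the interacting adaptive sampler, with no mixing assumption, and to tie their growth rate to the simulation cost.

Section 2 describes the samplers and Section 3 states the results. Section 4 works out an example and Section 5 concludes. The proofs are in the Appendix.

\section{Approximate Bayesian computation methods}

\subsection{Basics of approximate Bayesian computation}

Let $\pi$ be a prior distribution whose support $\Theta$ is a subset of a Euclidean space. Given $\theta$, the simulator returns a summary $s\in\mathbb R^d$ with density $p(s\mid\theta)$. We take the observed summary to be $0$, the discrepancy to be $\Delta=|s|$, and the initial tolerance to be $1$. We index tolerances by the \emph{level} $t\ge0$, with $\varepsilon=e^{-t/d}$. Put
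\[
L_t(\theta)=\Prob_\theta(\Delta<e^{-t/d}),\qquad \ell_t=e^tL_t,\qquad \ell=\lim_{t\to\infty}\ell_t,\qquad Z=\pi(\ell),
\]
where $\pi(g)=\int g\,d\pi$. The function $\ell$ is a constant multiple of the likelihood $p(0\mid\cdot)$. The ABC posterior is $\mu_t\propto L_t\pi$, and the posterior given the summary is $\mu\propto\ell\pi$. Rejection ABC needs on average $N/\pi(L_t)\sim Ne^t/Z$ simulations for $N$ draws from $\mu_t$.

\begin{assumption}\label{as:model}
The function $p(0\mid\theta)$ is positive and bounded, and $s\mapsto\log p(s\mid\theta)$ is Lipschitz on the unit ball, uniformly in $\theta$.
\end{assumption}

\subsection{Early rejection ABC Markov chain Monte Carlo}

A move at level $t$ has two stages. The first stage proposes $\theta'$ and may reject it without simulating. We describe it by a sub-Markov kernel $A(\theta,d\theta')$ such that $\pi(d\theta)A(\theta,d\theta')$ is symmetric. The standard choice, for a proposal density $q$, is
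\[
A(\theta,d\theta')=q(\theta'\mid\theta)\min\Big\{1,\frac{\pi(\theta')q(\theta\mid\theta')}{\pi(\theta)q(\theta'\mid\theta)}\Big\}\,d\theta'.
\]
The second stage simulates $\Delta'$ at $\theta'$ and accepts $(\theta',\Delta')$ if $\Delta'<e^{-t/d}$. The move is accepted with probability $AL_t(\theta)\sim e^{-t}A\ell(\theta)$. A discrepancy model that screens out a fixed set of parameters is included by restricting $\pi$ to the remaining set.

To allow for adaptation, we let $A=A_v$ depend on a parameter $v$ in a compact subset $V$ of a Euclidean space.

\begin{assumption}\label{as:kernel}
The map $v\mapsto A_v(\theta,\cdot)$ is Lipschitz in total variation, uniformly in $\theta$. Each $A_v\ell$ is continuous on $\Theta$, and $\inf_{v,\theta}A_v\ell(\theta)>0$.
\end{assumption}

For example, both assumptions hold if $\Theta$ is a closed ball or box, the prior density is positive and continuous, $p$ is positive and continuously differentiable, and the proposal is a Gaussian random walk whose covariance $v$ ranges over a compact set of positive definite matrices.

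\subsection{ABC sequential Monte Carlo}

The sampler starts from $N$ pairs $(\theta,\Delta)$ drawn by rejection at level $t_0=0$. Iteration $r\ge1$ has three steps.
\begin{enumerate}
\item Raise the level continuously from $t_{r-1}$ to some $t_r\ge t_{r-1}$. A particle dies as soon as $\Delta\ge e^{-t/d}$.
\item Keep the survivors, and fill each vacant place with a copy of a survivor chosen uniformly and independently.
\item Apply one move, with level $t_r$ and kernel $A_{v_r}$, independently to each of the $N$ particles.
\end{enumerate}
Step 2 is residual resampling whenever more than half of the particles survive. Repeated moves correspond to $t_r=t_{r-1}$. The decision to end step 1 and the choice of $v_r$ may depend on the whole past, except for the discrepancies of particles that are still alive. Quantile rules have this form, since they end step 1 at the moment when enough particles have died.

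A \emph{cluster} is a maximal set of living particles that are copies of the same pair $(\theta,\Delta)$. Cluster $i$ has location $\theta_i$, size $n_i$ and weight $w_i=n_i/\sum_jn_j$. We write
\[
\hmu_t=\sum_iw_i\delta_{\theta_i},\qquad W_t=\sum_iw_i^2
\]
for the values at level $t$, after all iterations with $t_r\le t$. Thus $\hmu_t$ is the output at level $t$, and $1/W_t$ is the effective sample size after duplicates have been merged.

\section{The rate of convergence of early rejection ABC-SMC}

Assumptions \ref{as:model} and \ref{as:kernel} are in force from now on. The final level $T$ tends to infinity, and $N=N(T)$ satisfies $T^{-1}\log N\to\nu\in(0,\infty)$. In terms of the final tolerance, $e^T=\varepsilon^{-d}$ and $N=\varepsilon^{-d\nu+o(1)}$. ``With high probability'' means with probability tending to one.

\subsection{Accuracy and cost of steady samplers}

A move at level $t$ is accepted with probability of order $e^{-t}$. We therefore define the \emph{effort} spent on an interval $I$ of levels as
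\[
S(I)=\sum_{r:\,t_r\in I}e^{-t_r}.
\]
The sampler is \emph{steady}, with effort rate $\sigma\in(0,\infty)$ and limit $v_*\in V$, if for every $\delta>0$ there is a constant $K$ such that, with high probability,
\begin{equation}\label{eq:steady}
\begin{aligned}
\big|S(I)-\sigma|I|\big|&\le\delta|I|+K&&\text{for all intervals }I\subset[0,T],\\
|v_r-v_*|&\le\delta&&\text{whenever }K\le t_r\le T.
\end{aligned}
\end{equation}
We then write
\[
A=A_{v_*},\qquad a=A\ell,\qquad a_{\min}=\inf_\Theta a,\qquad b=\sigma a_{\min}.
\]
A particle at $\theta$ makes about $\sigma a(\theta)$ accepted moves per unit of level, and $b$ is the smallest such rate. For $\beta>0$ put
\[
\omega(\beta)=N^{-1}\min(N,e^T)^{(1-2\beta)_+}.
\]

\begin{theorem}\label{th:error}
Consider a steady sampler. Let $f$ be bounded and measurable, and let $\eta>0$.
\begin{enumerate}
\item[(i)] With high probability, $|\hmu_t(f)-\mu_t(f)|^2\le N^\eta\omega(b)$ for all $t\le T$.
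\item[(ii)] If $\mu\{f=\mu(f)\}=0$, then the Lebesgue measure of
\[
\{t\in[T-1,T]:|\hmu_t(f)-\mu_t(f)|^2\le N^{-\eta}\omega(b)\}
\]
tends to zero in probability.
\item[(iii)] With high probability, $N^{-\eta}\omega(b)\le W_t\le N^\eta\omega(b)$ for all $t\in[T-1,T]$.
\end{enumerate}
\end{theorem}

The exponent can be understood as follows. All members of a cluster share one discrepancy, so they die together. A cluster lives to age $x$ with probability about $e^{-x}$. Meanwhile it gains copies at rate $1$ per member and, at the worst locations, loses them at rate $b$. There are thus about $Ne^{-x}$ clusters of age $x$, each of weight $e^{(1-b)x}/N$. They contribute $e^{(1-2b)x}/N$ to the variance, and the oldest have age $\min(\log N,T)$. The exceptional levels in (ii) allow for changes of sign of the error. Part (iii) shows that the computable quantity $W_t$ has the same exponent as the squared error.

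Next we relate $b$ to the cost. Let $\mathcal C_t$ be the number of simulations used up to level $t$.

\begin{theorem}\label{th:cost}
For a steady sampler, with high probability $\mathcal C_t/(Ne^T)$ lies between two positive constants for all $t\in[T-1,T]$. The cost relative to rejection ABC, averaged over levels, satisfies
\[
\frac1T\int_0^T\frac{\mathcal C_t}{N/\pi(L_t)}\,dt\longrightarrow\rho:=\sigma\pi(a)\qquad\text{in probability.}
\]
In particular, $b\le\rho$.
\end{theorem}

Suppose that a steady sampler produces its $N$ particles at a tenth of the cost of rejection. Then its squared error exceeds $1/N$ by a factor of at least $\min(N,\varepsilon^{-d})^{0.8-o(1)}$. No choice of proposal or of first-stage rejection rule avoids this, because $\rho$ counts only the simulations actually run.

Barber et al.\ (2015, Lemma 3.6) show that $\mu_t(f)-\mu(f)=C_f\varepsilon^2+O(\varepsilon^3)$ when $\int p(s\mid\theta)\pi(d\theta)$ and $\int f(\theta)p(s\mid\theta)\pi(d\theta)$ are three times continuously differentiable in $s$. Balancing this bias against Theorem \ref{th:error} gives the rate in terms of cost.

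\begin{corollary}\label{cor:rate}
Let $f$ be as in Theorem \ref{th:error}(ii), with a bias of exact order $\varepsilon^2$. Consider a tuning that is steady with the same $b$ for every $\nu$. For the best choice of $\nu$, and outside a set of levels $t\in[T-1,T]$ of vanishing measure,
\[
|\hmu_t(f)-\mu_t(f)|+|\mu_t(f)-\mu(f)|=\mathcal C_t^{-2/(d+d_b)+o(1)},
\]
where $d_b=4$ if $b\ge1/2$, and $d_b=\min\{4+d(1-2b),\,2/b\}>4$ if $b<1/2$.
\end{corollary}

\subsection{Adaptive selection of thresholds}

We now consider two concrete rules. In both, $v_r$ is a fixed continuous function of finitely many averages of bounded functions over the current particles, and $v_*$ is the same function of the averages under $\mu$. On a compact $\Theta$ this includes the particle covariance matrix, with its eigenvalues clipped to a compact subinterval of $(0,\infty)$.

\medskip\noindent
\textbf{Acceptance rule:} Fix $\alpha\in(0,1)$ and $\kappa>0$. Raise the level until at most $(1-\alpha)N$ particles are alive. Iterate at that level until at least $\kappa N$ moves have been accepted, and repeat. This is in the spirit of Drovandi and Pettitt (2011), although they move only the new copies.

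\medskip\noindent
\textbf{Unique particle rule:} Fix $\gamma\in(0,1)$. In every iteration, raise the level until exactly $\lceil\gamma N\rceil$ clusters are alive. This is the threshold rule of Cao et al.\ (2024).

\medskip
For $c>0$ define
\begin{equation}\label{eq:Psi}
\Psi(c)=\int_0^1\Big\{1+\int_0^{-(\log z)/c}e^{(1-c)x}\,dx\Big\}^{-1}dz.
\end{equation}
This function is continuous and increases strictly from $0$ to $1$. Also,
\[
\Psi(1/2)=\int_0^1\frac{z}{2-z}\,dz=2\log2-1.
\]

\begin{theorem}\label{th:rules}
Both rules are steady for every $\nu$.
\begin{enumerate}
\item[(i)] For the acceptance rule, $\sigma=\kappa/\{-\mu(a)\log(1-\alpha)\}$.
\item[(ii)] For the unique particle rule, $\sigma$ is the unique solution of $\int\Psi(\sigma a)\,d\mu=\gamma$. Hence $b<1/2$ if and only if
\[
\gamma<\gamma_c:=\int\Psi\Big(\frac{a}{2a_{\min}}\Big)d\mu .
\]
We have $\gamma_c\ge2\log2-1$, with equality exactly when $a$ is constant.
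\end{enumerate}
\end{theorem}

Theorem \ref{th:rules} shows that a fixed proportion of unique particles does not certify the accuracy of the output. When $\gamma<\gamma_c$, the population always contains at least $\gamma N$ distinct particles, but its effective size is polynomially smaller than $N$.

\subsection{A schedule that restores the rate}

The harmful clusters are those born early, when accepted moves are still cheap. This suggests spending more effort at the early levels.

Fix a single kernel $A$, with $a=A\ell$. As $t\to\infty$, the accepted states of ABC-MCMC form a Markov chain with kernel $\mathcal Kg=A(\ell g)/a$. We say that $\mathcal K$ has gap $\lambda\in(0,1]$ if
\begin{equation}\label{eq:gap}
\mu\{ag(g-\mathcal Kg)\}\ge\lambda\inf_{c\in\mathbb R}\mu\{a(g-c)^2\}\qquad\text{for all }g\in L^2(\mu).
\end{equation}

\begin{theorem}\label{th:front}
Suppose that $\mathcal K$ has gap $\lambda$. Let $q>1$, $\zeta\in(1/q,1)$ and $\sigma\ge\lambda^{-1}\|1/a\|_{L^q(\mu)}$. For integer $T$, perform $\lceil\sigma e^{\zeta(T-t)}e^t\rceil$ iterations at each level $t=0,1,\dots,T-1$. Then with high probability $\mathcal C_T\le\sigma Ne^T/(1-\zeta)$. Moreover, for $|f|\le1$ and $x>0$,
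\[
\limsup_{T\to\infty}\Prob\big\{\sqrt N\,|\hmu_T(f)-\mu_T(f)|>x\big\}\le C_{q,\zeta}/x^2,
\]
where $C_{q,\zeta}$ depends only on $q$ and $\zeta$.
\end{theorem}

A steady sampler needs $\sigma\ge1/(2a_{\min})$ to reach the root-$N$ exponent. Theorem \ref{th:front} replaces this worst case over the support of the prior by an average over the posterior. The schedule requires the final tolerance to be chosen in advance.

\section{A Gaussian example}

Let $s\sim\mathcal N(\theta,I_d)$, let $\pi$ be uniform on the centred ball $\Theta\subset\mathbb R^d$ of radius $R\ge1$, and use the proposal $\mathcal N(\theta,I_d)$. Then $Z\le R^{-d}$, so rejection ABC needs at least $(1-o(1))R^dN\varepsilon^{-d}$ simulations on average.

Completing the square shows that $a(\theta)$ is a constant times $e^{-|\theta|^2/4}\,\Prob\{\mathcal N(\theta/2,I_d/2)\in\Theta\}$. Hence $a(\theta)\asymp e^{-|\theta|^2/4}$, with constants that depend only on $d$. Since $\mu$ is a standard normal law truncated to $\Theta$, Theorem \ref{th:rules} shows that $\sigma$ is bounded uniformly in $R$, for either rule with fixed tuning constants. Therefore
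\[
\rho=O(R^{-d}),\qquad b=O(e^{-R^2/4}),\qquad \gamma_c\to1\quad\text{as }R\to\infty .
\]
For large $R$ the sampler appears to save a factor of order $R^d$. However, when $N\ge\varepsilon^{-d}$ its effective sample size is $N\varepsilon^{d(1-2b)+o(1)}$. The exponent is almost the one obtained by applying the final tolerance to the initial particles and making no moves at all.

Now consider Theorem \ref{th:front}. The law $\mathcal K(\theta,\cdot)$ has density proportional to $\exp(\theta^\top\theta'-|\theta'|^2)$ on $\Theta$, so $\nabla\mathcal Kg(\theta)$ is the covariance of $g(\theta')$ and $\theta'$ under this law. By the inequality of Brascamp and Lieb (1976), every $1$-Lipschitz function has variance at most $1/2$ under it. Thus $\mathcal K$ halves Lipschitz constants. Since $\mathcal K$ is self-adjoint on $L^2(a\mu)$ and Lipschitz functions are dense, \eqref{eq:gap} holds with $\lambda=1/2$. Also, $\|1/a\|_{L^{3/2}(\mu)}$ is bounded uniformly in $R$. With $\zeta=3/4$, the schedule of Theorem \ref{th:front} has error $O_P(N^{-1/2})$ and cost $O(N\varepsilon^{-d})$, with limiting constants free of $R$. It saves a factor of order $R^d$ over rejection at the same order of accuracy.

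\section{Conclusion}

Under our assumptions, steady ABC-SMC samplers have a phase transition at $b=1/2$, and every such sampler that is more than twice as cheap as rejection lies on the slow side. Two practical suggestions follow. The sum of squared cluster weights should be monitored, because it has the exponent of the squared error while the number of unique particles need not reflect it. Also, more effort should be spent at the early levels than the usual rules allocate.

Our results do not cover parameter spaces on which $a_{\min}=0$, smooth ABC kernels, moves that use a random number of simulations, or other resampling schemes. They also leave out a screen that shrinks with the tolerance, as the Gaussian process screen of Cao et al.\ (2024) does, since this changes the target. Samplers that redraw every particle by importance sampling create no duplicates, and our lower bound says nothing about them.

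\appendix
\section{Proofs}

\subsection{Notation}

The letters $c$ and $C$ denote positive constants that do not depend on $T$ and may change from line to line. The supremum norm is $\|\cdot\|$.

Put $H_t=\ell_t/\ell$ and $h_t=-\partial_t\log L_t$. Then $H_t(\theta)$ is the mean of $p(\cdot\mid\theta)/p(0\mid\theta)$ over the ball of radius $e^{-t/d}$. Likewise, $h_t(\theta)$ is the mean of $p(\cdot\mid\theta)$ over the sphere of that radius divided by its mean over the ball. By Assumption \ref{as:model}, both are bounded above and away from zero, both are Lipschitz in $t$ for $\|\cdot\|$, and
\begin{equation}\label{eq:hazard}
\|H_t-1\|+\|h_t-1\|\le Ce^{-t/d}.
\end{equation}
Write $\vartheta_t=\|h_t-1\|$ and $C_0=\int_0^\infty\vartheta_t\,dt$.

Several iterations can occur at one level. To order them, we use a clock that runs with the level during step 1 and advances by one unit during each of steps 2 and 3. Martingales refer to this clock and to the filtration that hides the discrepancies of living particles. A quantity without a time index is evaluated at the current moment, and $t$ is the current level.

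Let $k_r$ be the proportion of places filled in step 2 of iteration $r$. Let $a_r=A_{v_r}L_{t_r}$ and $\underline a_r=\inf a_r$, so that $ce^{-t_r}\le a_r\le Ce^{-t_r}$. Let $\hZ$ be the product of $1-k_r$ over the completed resampling steps, multiplied by the current proportion of living particles. The \emph{mass} of cluster $i$ is $m_i=\hZ w_i$, and is zero after the cluster has disappeared.

Steps 2 and 3 never look at the discrepancy of a living particle. Given the past, the discrepancies of the clusters are therefore independent, with laws $\Prob_{\theta_i}(\cdot\mid\Delta<e^{-t/d})$. This gives the following description of the three steps.
\begin{enumerate}
\item Clusters die independently at rates $h_t(\theta_i)$. Each $m_i$ is constant until its cluster dies, and that death multiplies $\hZ$ by $1-w_i$.
\item $\hZ$ is unchanged. The new size of cluster $i$ has mean $Nw_i\ge1$ and variance at most $k_rNw_i$. Different sizes are nonpositively correlated.
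\item $\hZ$ is unchanged. The sizes become independent $\mathrm{Bin}(n_i,1-a_r(\theta_i))$ variables, and each accepted move founds a cluster of size one.
\end{enumerate}

\subsection{An upper bound for the cluster weights}

Fix $\beta\in(0,1/2]$ and $K$. Consider the conditions
\begin{gather}
S(I)\le K(|I|+1),\quad\sum_{t_r\in I}\underline a_r\ge\beta|I|-K\quad\text{for all intervals }I\subset[0,t],\label{eq:H1}\\
W\le T^7\omega(\beta),\qquad|t+\log\hZ|\le C_0+1,\label{eq:H2}
\end{gather}
where the sums count the moves made so far. We \emph{halt} the sampler just before it would violate \eqref{eq:H1}, as soon as it has violated \eqref{eq:H2}, or when it has completed level $T$. Note that $N^{-1}\le\omega(\beta)\le N^{-2\beta}$. Up to and including the halting moment we have $\hZ\asymp e^{-t}$. Since step 1 of iteration $r$ multiplies $\hZ$ by $1-k_r$, it follows that
\begin{equation}\label{eq:unit}
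\sum_{t_r\in I}(k_r+e^{-t_r})\le C(|I|+1).
\end{equation}

\begin{lemma}\label{lem:W}
With high probability, \eqref{eq:H2} is not the cause of halting. Moreover, with high probability, $t+\log\hZ$ varies by at most $\int_u^\infty\vartheta_t\,dt+o(1)$ between level $u$ and the halting moment, uniformly in $u$.
\end{lemma}

\begin{proof}
The process $t+\log\hZ$ has drift $1+\sum_ih_t(\theta_i)\log(1-w_i)$, whose absolute value is at most $\vartheta_t+CW$. Its martingale part has variance at most $CT^8N^{-2\beta}$. Doob's inequality proves both assertions about $\hZ$.

To bound $W$, let $q\in[1,2]$. A nonnegative variable with mean $x>0$ and variance $y$ has $q$th moment at most $(x^2+y)^{q/2}\le x^q+x^{q-2}y$. So in step 2 the new size of cluster $i$ has $q$th moment at most $(Nw_i)^q+k_rNw_i$. In step 3 it has $q$th moment at most $(1-\underline a_r)^qn_i^q+a_r(\theta_i)n_i$, and the expected number of new clusters is at most $CNe^{-t_r}$.

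Define $c_r=\min\{\underline a_r,\ \beta t_r-\sum_{r'<r}c_{r'}\}\ge0$. The sum of the $c_r$ so far is at most $\beta t$. It is at least $\beta t-K$, by \eqref{eq:H1} applied from the last level at which the second term gave the minimum, or from $0$ if there is none. Hence
\[
\Lambda:=\exp\Big\{t-\int_0^t\vartheta_u\,du+q\sum_rc_r\Big\}\asymp e^{(1+q\beta)t}.
\]
The process $\Lambda\sum_im_i^q$ starts at $N^{1-q}$ and is a supermartingale during step 1. By the moment bounds above, steps 2 and 3 increase it in conditional mean by at most
\[
C\Lambda\hZ^qN^{1-q}(k_r+e^{-t_r}).
\]
By \eqref{eq:unit}, these increases add up to at most $CTN^{1-q}e^{(1+q\beta-q)_+j}$ by level $j$. Apply the maximal inequality for nonnegative supermartingales, with failure probability $T^{-2}$, for each integer $j\le T+1$. Dividing by $\Lambda\hZ^q$, we find that with high probability
\[
\sum_iw_i^q\le CT^3N^{1-q}e^{(q-1-q\beta)_+t}
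\]
up to and including the halting moment. The choice $q=2$ gives $W\le CT^3N^{-1}e^{(1-2\beta)T}$. The choice $q=1/(1-\beta)$ gives $W\le(\sum_iw_i^q)^{2/q}\le CT^6N^{-2\beta}$. Together they give $W\le CT^6\omega(\beta)$.
\end{proof}

\subsection{An upper bound for the error}

The usual backward martingale for SMC is not available, because the future schedule is random. We use uniformization to replace the schedule by a short word of operators, and then take a union bound over words.

Define
\[
\Gamma(g)=\sum_im_i\frac{\ell g}{L_t}(\theta_i)=e^t\hZ\,\hmu(g/H_t),\qquad
\bar\Gamma(g)=\frac{\pi(\ell g)}{\pi(L_0)},\qquad\mathcal E=\Gamma-\bar\Gamma .
\]
Call a family of functions $(g_x)_{x\in[0,T]\times V}$ \emph{regular} if it is bounded and Lipschitz in $x$ for $\|\cdot\|$, with constants that do not depend on $T$.

\begin{lemma}\label{lem:E}
For a regular family and large $T$, with probability at least $1-e^{-T^3}$ we have $\sup_x|\mathcal E(g_x)|\le T^9\omega(\beta)^{1/2}$ up to and including the halting moment.
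\end{lemma}

\begin{proof}
Initially $\E\Gamma(g)=\bar\Gamma(g)$, and $\Gamma(g)$ is a martingale during steps 1 and 2. Put
\[
B_{t,v}g=H_tA_v(\ell g)-(A_v\ell_t)g,\qquad B_r=B_{t_r,v_r},\qquad O_r=\mathrm{Id}+e^{-t_r}B_r .
\]
After step 3, $\Gamma(g)$ has conditional mean $\Gamma_r(O_rg)$, where the subscript $r$ on a process denotes its value just before that step. The symmetry of $\pi A_v$ gives $\bar\Gamma(B_{t,v}g)=0$. Therefore
\[
\xi(g)=\mathcal E(g)-\sum_re^{-t_r}\mathcal E_r(B_rg)
\]
is a centred martingale. It is linear in $g$, and $|\xi(g)|\le CT\|g\|$. If $n$ move steps have been made, solving the recursion for $\mathcal E-\xi$ gives the pathwise identity
\begin{equation}\label{eq:duhamel}
\mathcal E(g)=\xi(g)+\sum_{r\le n}e^{-t_r}\xi_r(B_rO_{r+1}\cdots O_ng).
\end{equation}

Let $g$ be fixed with $\|g\|\le C$, and put $\bar W=T^7\omega(\beta)$. Reveal the initial draws, copies and moves one particle at a time. Each changes $\xi(g)$ by at most $C/N$, and by \eqref{eq:unit} their conditional variances add up to at most $CT/N$. A death changes $\xi(g)$ by at most $Cw_i\le C\bar W^{1/2}$, and deaths contribute at most $CT\bar W$ to the predictable quadratic variation. A centred martingale with jumps at most $c$ and predictable quadratic variation at most $y$ ever exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2y+2cx)\}$ (Freedman, 1975; van de Geer, 1995). Hence
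\begin{equation}\label{eq:freedman}
\Prob\{\sup|\xi(g)|>T^4\bar W^{1/2}\}\le2e^{-cT^4}.
\end{equation}

Choose $C_1\ge\max(1,\sup_t\|\ell_t\|)$ and put $p_t=\min(1,C_1e^{-t})$. Since $A_vL_t\le p_t$, the operator $\mathrm{Id}+e^{-t}B_{t,v}/p_t$ is positive. By \eqref{eq:hazard}, its norm is at most $y_t:=1+Ce^{-t/d}$. Write it as $y_tD_{t,v}$. Then $D_{t,v}$ has norm at most one, it is Lipschitz in $(t,v)$, and
\[
O_r=(1-p_{t_r})\mathrm{Id}+p_{t_r}y_{t_r}D_{t_r,v_r}.
\]
Thus $O_{r+1}\cdots O_n$ is a nonnegative combination of words $D_{x_1}\cdots D_{x_j}$. By \eqref{eq:unit}, the coefficients add up to at most $\exp\{\sum_rp_{t_r}(y_{t_r}-1)\}\le C$. The coefficients of the words with $j>T^2$ add up to at most $2^{-T^2}\prod_r(1+2p_{t_r}y_{t_r})\le2^{-T^2}e^{CT}$.

Consider the functions $g_x$ and $B_{x_0}D_{x_1}\cdots D_{x_j}g_x$ with $j\le T^2$. Restrict all their parameters to an $N^{-2}$-net of $[0,T]\times V$. This leaves $e^{O(T^3)}$ deterministic functions, and every other function of this form is within $CT^2N^{-2}$ of one of them. By \eqref{eq:freedman}, outside an event of probability $e^{-T^3}$, all these functions satisfy $\sup|\xi(\cdot)|\le2T^4\bar W^{1/2}$. Inserting this into \eqref{eq:duhamel} gives $|\mathcal E(g_x)|\le CT^5\bar W^{1/2}$.
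\end{proof}

For bounded $f$ put $g_t=H_t\{f-\mu_t(f)\}$. This family is regular, $\bar\Gamma(g_t)=0$, and
\begin{equation}\label{eq:X}
X:=\mathcal E(g_t)=e^t\hZ\{\hmu(f)-\mu_t(f)\}.
\end{equation}
The same applies when $f=f_v$ is bounded and Lipschitz in $v$. So with high probability, uniformly in $v$ and up to halting,
\begin{equation}\label{eq:lln}
\hmu(f_v)=\mu(f_v)+O(e^{-t/d})+o(1).
\end{equation}

\subsection{Proofs of Theorems \ref{th:error} and \ref{th:cost} and Corollary \ref{cor:rate}}

Let the sampler be steady, and let $0<\beta<\min(b,1/2)$. By \eqref{eq:steady}, \eqref{eq:hazard} and Assumption \ref{as:kernel}, there is a $K$ for which \eqref{eq:H1} holds up to level $T$ with high probability. By Lemma \ref{lem:W}, the sampler then halts only at level $T$. Lemma \ref{lem:E} and \eqref{eq:X}, with $\beta$ close to $\min(b,1/2)$, prove Theorem \ref{th:error}(i). Condition \eqref{eq:H2} gives the upper bound in (iii).

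For the lower bounds we need many large clusters. Put $\bar b=\max(1,b)$.

\begin{lemma}\label{lem:big}
Let $F>0$ $\mu$-almost everywhere, let $\chi\in(0,1)$ satisfy $\bar b\chi<\nu$, and let $\eta'>0$. There is $c>0$ such that, with high probability, at every level in $[T-1,T]$ at least $J$ clusters have $w_i\ge w$ and $F(\theta_i)\ge c$, where
\[
J=Ne^{-\bar b\chi T-\eta'T},\qquad w=N^{-1}e^{(1-b)\chi T-\eta'T}.
\]
\end{lemma}

\begin{proof}
Fix $\delta'\in(0,\eta')$ with $(\bar b+\delta')\chi<\nu$, and let $\delta>0$ be small. The function $a$ is continuous and $\mu$ has support $\Theta$. So $G=\{a\le a_{\min}+\delta,\ F\ge c\}$ has $\mu(G)>0$ for some $c>0$. We also halt the sampler just before it would violate \eqref{eq:steady} for this $\delta$. Halting earlier does not affect Lemmas \ref{lem:W} and \ref{lem:E}.

Put $u=(1-\chi)T$, and choose a constant $K_1$ such that \eqref{eq:steady} forces $S([u,u+K_1])\ge1$. The conditional mean number of clusters founded in $G$ by iteration $r$ is at least $cNe^{-t_r}\hmu\{A_{v_r}(\ell1_G)\}$. By symmetry, $\mu\{A_v(\ell1_G)\}=\mu(1_GA_v\ell)\ge c$. By \eqref{eq:lln} and Chebyshev's inequality, with high probability at least $n_0=\lfloor cN\rfloor$ clusters are founded in $G$ at levels in $[u,u+K_1]$. Mark the first $n_0$ of them.

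Let marked cluster $i$ be founded at level $u_i$, with mass $m_i^0\asymp e^{-u}/N$. Let $\Pi_i$ be the product of $1-a_r(\theta_i)$ over the later move steps. If $\delta$ is small enough, \eqref{eq:steady} gives $\Pi_i\ge ce^{-(b+\delta')(t-u)}$. Put $Y_i=1$ until the cluster is founded, and afterwards
\[
Y_i=\frac{m_i}{m_i^0}\,\frac{L_{u_i}(\theta_i)}{L_t(\theta_i)}\,\frac1{\Pi_i}.
\]
The $Y_i$ are nonnegative martingales, and increments of different $Y_i$ are nonpositively correlated.

The process $Y_i^2L_t(\theta_i)/L_{u_i}(\theta_i)$ is a martingale during step 1. In steps 2 and 3 the conditional variance of $m_i$ is at most $k_rm_i\hZ/N$ and $Ce^{-t_r}m_i\hZ/N$, respectively. These steps therefore increase the process in conditional mean by at most
\[
Ck_rY_ie^{(b+\delta'-1)(t-u)}\qquad\text{and}\qquad Ce^{-t_r}Y_ie^{(b+\delta'-1)(t-u)}.
\]
In the expectation of the sum of these terms, $Y_i$ may be replaced by its final value, which has mean one. Using \eqref{eq:unit}, we obtain at the halting moment
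\[
\E Y_i^2\le M:=CTe^{(\bar b+\delta')\chi T}=o(N).
\]
By Doob's inequalities, with high probability $\sum_iY_i\ge n_0/2$ and $\sum_iY_i^2\le Tn_0M$ at all times. By Markov's inequality, with high probability at most $Tn_0e^{-\chi T}$ marked clusters are alive at level $T-1$.

At any level in $[T-1,T]$, the clusters with $Y_i<e^{\chi T}/(4T)$ then contribute at most $n_0/4$ to $\sum_iY_i$. By the Cauchy--Schwarz inequality, at least $n_0/(16TM)\ge J$ clusters have $Y_i\ge e^{\chi T}/(4T)$. Each of them has $w_i\ge cY_i\Pi_i/N\ge w$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:error}(ii) and of the lower bound in (iii)]
We can choose $\chi$ and $\eta'$ so that, for some $c_1>0$ and all large $T$,
\begin{equation}\label{eq:choice}
Jw^2\ge N^{-\eta/4}\omega(b),\qquad Jw\ge N^{c_1}\omega(b)^{1/2}.
\end{equation}
If $b\ge1/2$, it suffices to take $\chi$ and $\eta'$ small. If $b<1/2$, then $Jw^2=N^{-1}e^{(1-2b)\chi T-3\eta'T}$, $Jw=e^{-b\chi T-2\eta'T}$ and $\omega(b)^{1/2}\le N^{-b}$. In that case take $\chi$ just below $\min(1,\nu)$, and then $\eta'$ small. Lemma \ref{lem:big} with $F=1$ gives $W_t\ge Jw^2$, which completes (iii).

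For (ii), apply Lemma \ref{lem:big} with $F=|f-\mu(f)|$. The death of cluster $i$ changes the process $X$ in \eqref{eq:X} by $-e^t\hZ w_i\{f(\theta_i)-\mu_t(f)\}$. So there is $w'=cw$ with the following property. With high probability, every level in $[T-1,T)$ is \emph{good}, meaning that the sampler has not halted and at least $J$ clusters would change $X$ by at least $w'$ on dying.

The drift of $X$ is $\mathcal E(\partial_tg_t)\,dt$ in step 1, zero in step 2, and $e^{-t_r}\mathcal E_r(B_rg_{t_r})$ in step 3. The families $\partial_tg_t$ and $B_{t,v}g_t$ are regular. By Lemma \ref{lem:E}, the final value of $|X|$ and the total variation of the drift after level $T-1$ both have expectation at most $CT^9\omega(\beta)^{1/2}$.

Let $x=CN^{-\eta/2}\omega(b)^{1/2}$, so that $|X|\le x$ at the levels considered in (ii). Let $\varphi$ be the convex function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=1_{[-x-w',\,x+w']}$. Then $\varphi\ge0$ and $|\varphi'|\le x+w'$. The quantity $\varphi(X+y)-\varphi(X)-\varphi'(X)y$ is always nonnegative, and it is at least $w'^2/2$ if $|X|\le x$ and $|y|\ge w'$. Dynkin's formula for $\varphi(X)$, from level $T-1$ to the halting moment, therefore gives
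\[
cJw'^2\,\E\,\mathrm{Leb}\{t\in[T-1,T]:t\text{ is good},\ |X|\le x\}\le C(x+w')T^9\omega(\beta)^{1/2}.
\]
By \eqref{eq:choice}, the expected measure is at most $CT^9(N^{-\eta/4}+N^{-c_1})\{\omega(\beta)/\omega(b)\}^{1/2}$. This tends to zero when $\beta$ is close enough to $\min(b,1/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}]
Initialization uses $O_P(N)$ simulations. Iteration $r$ uses $Ns_r$ simulations, where $s_r\le1$ has conditional mean $\hmu(A_{v_r}1)\ge c$ and conditional variance at most $1/N$. By \eqref{eq:steady}, the number of iterations up to any level in $[T-1,T]$ is of order $e^T$. This proves the first assertion.

For the second, the integral equals $O_P(1)+\sum_rs_r\int_{t_r}^T\pi(L_t)\,dt$, and
\[
\int_{t_r}^T\pi(L_t)\,dt=e^{-t_r}\{Z+O(e^{-t_r/d})+O(e^{t_r-T})\}.
\]
By \eqref{eq:steady} and \eqref{eq:lln}, the sum is $\sigma Z\mu(A1)T+o_P(T)$. Finally, the symmetry of $\pi A$ gives
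\[
Z\mu(A1)=\pi(\ell\,A1)=\pi(A\ell)=\pi(a)\ge a_{\min}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The cost is $e^{(1+\nu+o(1))T}$ and the bias is of order $e^{-2T/d}$. The Monte Carlo error is $e^{-\{m(\nu)+o(1)\}T}$, where $2m(\nu)=\nu-(1-2b)_+\min(\nu,1)$. Both $m(\nu)$ and $m(\nu)/(1+\nu)$ increase with $\nu$. So $\min\{2/d,m(\nu)\}/(1+\nu)$ is largest when $m(\nu)=2/d$, that is, when $d\nu=d_b$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rules}}

For each rule we first show that, for suitable $\beta$ and $K$, the sampler halts only at level $T$ with high probability. Then \eqref{eq:lln} gives the condition on $v_r$ in \eqref{eq:steady}, and it remains to identify the effort rate. All statements below hold with high probability.

\medskip\noindent\textbf{Acceptance rule.}
Up to halting, the number of accepted moves differs from its compensator by $o(N)$, by Doob's inequality. The effort at any one level, including a move that is about to be made, is therefore at most $C$. The effort at a completed level is at least $c$. Between consecutive levels at which moves are made, $\log\hZ$ changes by $\log(1-\alpha)+o(1)$, because $\max_iw_i=o(1)$. Since $|t+\log\hZ|\le C_0+1$, an interval $I$ contains between $c|I|-C$ and $C|I|+C$ such levels.

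None of these constants depends on $\beta$ or $K$. So for small $\beta$ and large $K$, condition \eqref{eq:H1} holds with a margin and is not the cause of halting. By Lemma \ref{lem:W}, neither is \eqref{eq:H2}.

Beyond a sufficiently large constant level, Lemma \ref{lem:W} shows that the spacing of the levels is as close as we wish to $-\log(1-\alpha)$. By \eqref{eq:lln}, the effort per level is as close as we wish to $\kappa/\mu(a)$. This proves (i).

\medskip\noindent\textbf{Unique particle rule, Step 1: rough bounds.}
For $\Theta'\subset\Theta$ and $z\in[0,1)$ put
\[
G(z)=N^{-1}\sum_{i:\,\theta_i\in\Theta'}(1-z^{n_i}).
\]
Let $U$ be the number of clusters divided by $N$. This is $G(0)$ for $\Theta'=\Theta$. A move never lowers $U$, so $\gamma\le U\le1$ at all times.

One death, the choice of one copy, or the outcome of one particle's move changes $G(z)$ by at most $2/N$. Run the sampler until level $T$ or until its total effort exceeds $T^2$. The expected number of deaths, copies and accepted moves is then $O(NT^2)$. By the Efron--Stein inequality, applied to each step 2 and step 3, the martingale part of $G(z)$ has variance $O(T^2/N)$. It is therefore uniformly $o(1)$.

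During step 1, $U$ has drift between $-C$ and $-c$. Step 3 increases it in conditional mean by
\[
N^{-1}\sum_i\{n_ia_r(\theta_i)-a_r(\theta_i)^{n_i}\}.
\]
This lies between $ce^{-t_r}$ and $Ce^{-t_r}$, because $\sum_i(n_i-1)=N-\lceil\gamma N\rceil$. Since $U$ is bounded, $c|I|-C\le S(I)\le C|I|+C$ for all $I$. So the total effort never reaches $T^2$, condition \eqref{eq:H1} holds for some $\beta$ and $K$, and Lemmas \ref{lem:W} and \ref{lem:E} apply up to level $T$.

After iteration $r$ we have $U\le\gamma+Ce^{-t_r}+o(1)$. Beyond a level $K'$ the same argument therefore gives
\begin{equation}\label{eq:fine}
0\le U-\gamma\le\delta_0,\qquad c|I|-\delta_0\le S(I)\le C|I|+\delta_0,\qquad\delta_0=Ce^{-K'}+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: a difference equation.}
We choose constants in the following order.
\begin{itemize}
\item A large integer $x_0$, and $z_0=1-e^{-Cx_0}$ with $C$ large.
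\item A small $\delta_1$, and a finite partition of $\Theta$ into cells $\Theta_j$ on each of which $a$ is within $\delta_1$ of one of its values $a^{(j)}$.
\item A small mesh width $\tau$, with $1/\tau$ an integer.
\item A large $K'$.
\end{itemize}
Fix a cell, and let $G_u$ be the function $G$ for this cell at level $u$. Let $(u,u+\tau]\subset[K',T]$ be a mesh interval. Its effort $s$ is at most $C\tau$ by \eqref{eq:fine}. We claim that, uniformly in $z\le z_0$,
\begin{equation}\label{eq:euler}
\begin{aligned}
G_{u+\tau}-G_u={}&-\tau\{G_u+z(1-z)G_u'\}+sa^{(j)}(1-z)\{G_u'+\mu(\Theta_j)\}\\
&+O\{\delta_1\tau\mu(\Theta_j)+\tau^2\},
\end{aligned}
\end{equation}
where primes denote derivatives in $z$. The implied constant may depend on $x_0$, but not on $\delta_1$ or $\tau$.

By \eqref{eq:fine}, consecutive iterations are at most $\tau^2$ apart in level. Lemma \ref{lem:W} then gives $k_r=O(\tau^2)$ and $\sum k_r=\tau+O(\tau^2)$, summing over the interval. So only $O(\tau N)$ particles die, are copied or move in the interval. Since $n^2z_0^n$ is bounded in $n$, the function $G''$ is bounded on $[0,z_0]$, and $G$ and $G'$ stay within $O(\tau)$ of $G_u$ and $G_u'$. The drift of $G$ has four parts.
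\begin{itemize}
\item Deaths contribute $\{-G+O(\tau)\}\,dt$, by \eqref{eq:hazard}.
\item Step 2 contributes
\[
N^{-1}\sum_{\theta_i\in\Theta_j}z^{n_i}\big[1-\{1-w_i(1-z)\}^{k_rN}\big]=-k_rz(1-z)G'+O(k_r^2).
\]
\item Particles that leave their clusters in step 3 contribute
\begin{align*}
&N^{-1}\sum_{\theta_i\in\Theta_j}\big[z^{n_i}-\{z+a_r(\theta_i)(1-z)\}^{n_i}\big]\\
&\qquad=e^{-t_r}\big[a^{(j)}(1-z)G'+O\{\delta_1\mu(\Theta_j)+\tau\}\big].
\end{align*}
Here we used $\|e^{t_r}a_r-a\|\le\tau$ and $|G'|\le\hmu(\Theta_j)\le\mu(\Theta_j)+\tau$.
\item New clusters contribute $(1-z)\hmu\{A_{v_r}(L_{t_r}1_{\Theta_j})\}$. By \eqref{eq:lln} and symmetry, this equals $e^{-t_r}(1-z)\{\mu(a1_{\Theta_j})+O(\tau)\}$.
\end{itemize}
The martingale parts are $o(1)$, simultaneously for all cells and all $z$ in a grid of spacing $\tau^2$. Since $|G'|\le1$, this proves \eqref{eq:euler}.

\medskip\noindent\textbf{Step 3: solving the equation.}
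Equation \eqref{eq:euler} is a discrete form of the generating function equation of a birth and death process with varying rates, which Kendall (1948) solved by characteristics. Fix a mesh point $t\in[K'+x_0,T]$. For $x\in[0,x_0]$, let $\Sigma(x)$ be the linear interpolation of $S((t-x,t])$ between mesh points. For cell $j$ put
\[
y(x)=e^{-a^{(j)}\Sigma(x)},\qquad E(x)=1+\int_0^xe^{x'}y(x')\,dx',\qquad z(x)=1-\frac{e^xy(x)}{E(x)}.
\]
Since $e^xy\le E\le e^x$, we have $0\le z(x)\le1-y(x)\le z_0$. Also $z(0)=0$ and
\[
\frac{dz}{dx}=-z(1-z)+a^{(j)}(1-z)\frac{d\Sigma}{dx}.
\]
By \eqref{eq:euler} and Taylor's formula, the increment of $e^{-x}G_{t-x}(z(x))$ over a mesh interval equals $\mu(\Theta_j)\int dy/E$, up to the error in \eqref{eq:euler}. Summing over intervals and cells gives
\begin{equation}\label{eq:U}
\Big|U_t-\sum_j\mu(\Theta_j)\int_0^{x_0}\frac{-dy}{E}\Big|\le e^{-x_0}+C_{x_0}\delta_1+C_{x_0,\delta_1}\tau ,
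\end{equation}
where $y$ and $E$ depend on $j$.

Extend $\Sigma$ beyond $x_0$ with any constant positive slope. The part of the integral beyond $x_0$ is at most $y(x_0)/E(x_0)\le e^{-x_0}$. Changing variables from $x$ to the value of $y$ gives
\begin{equation}\label{eq:mono}
\int_0^\infty\frac{-dy}{E}=\int_0^1\Big\{1+\int_0^\infty e^xy(x)1\{y(x)>z\}\,dx\Big\}^{-1}dz .
\end{equation}
The right side decreases when $y$ increases pointwise. It equals $\Psi(c)$ when $y(x)=e^{-cx}$.

\medskip\noindent\textbf{Step 4: comparison with constant effort.}
Let $\sigma$ solve $\int\Psi(\sigma a)\,d\mu=\gamma$, and let $\sigma'>\sigma$. Suppose that $\Sigma(x)\ge\sigma'x$ on $[0,x_0]$, and extend $\Sigma$ with slope $\sigma'$. By \eqref{eq:U} and \eqref{eq:mono}, $U_t$ is at least $\int\Psi(\sigma'a)\,d\mu>\gamma$, up to an error that the choice of constants makes arbitrarily small. This contradicts \eqref{eq:fine}.

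Now take mesh points $K'\le u<u'\le T$, and maximize $S((u,t])-\sigma'(t-u)$ over mesh points $t\in[u,u']$. A maximizer with $t\ge u+x_0$ would satisfy $\Sigma(x)\ge\sigma'x$ on $[0,x_0]$. So every maximizer has $t<u+x_0$, and
\[
S((u,u'])\le\sigma'(u'-u)+C(x_0+1).
\]
For $0<\sigma''<\sigma$, the same argument with a minimizer gives $S((u,u'])\ge\sigma''(u'-u-x_0)$. Together with Step 1, these bounds prove \eqref{eq:steady}. The statements about $\gamma_c$ follow because $\Psi$ is strictly increasing and $a$ is continuous.\qed

\subsection{Proof of Theorem \ref{th:front}}

Let $r_t$ be the number of iterations at level $t$. The cost bound follows from
\[
\sum_{t<T}r_t\le T+\frac{\sigma e^T}{e^{1-\zeta}-1}.
\]
Put $z_t=\pi(L_t)/\pi(L_0)$. Let $M_tg=g+A(L_tg)-gAL_t$ be the kernel of one move, which is $\mu_t$-reversible. Let $\Pi_t=(1-AL_t)^{r_t}$ be the probability of not moving at level $t$.

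For a bounded function $g$, define $\phi_T=g$ and, backwards,
\[
\psi_t=\frac{L_{t+1}z_t}{L_tz_{t+1}}\,\phi_{t+1},\qquad\phi_t=M_t^{r_t}\psi_t .
\]
The multiplier is $1+O(e^{-t/d})$, so these functions are bounded by $C\|g\|$. Also $\mu_t(\phi_t)=\mu_t(\psi_t)=\mu_T(g)$. Evaluate $z_t^{-1}\sum_im_i\phi_t(\theta_i)$ on arrival at level $t$ and after resampling, and evaluate $z_t^{-1}\sum_im_i\psi_t(\theta_i)$ after the $r_t$ moves. This is the usual SMC martingale, with all masses zero if the population dies out. In particular $\E\sum_im_i\delta_{\theta_i}=z_t\mu_t$ at each of these stages. Stop the martingale on first arriving at a level with $\hZ>2z_t$.

Resampling at level $t$ adds at most $2\mu_t(\phi_t^2)/N\le2\mu_t(\psi_t^2)/N$ to its variance. The moves add at most $2\mu_t(\psi_t^2)/N$. To treat deaths, let $Q_t$ be the expectation of $\sum_im_i^2\delta_{\theta_i}$ on arrival at level $t$, restricted to runs that were not stopped earlier. The deaths between levels $t-1$ and $t$ add at most $Q_t(\phi_t^2)/z_t^2$ to the variance. For $t=0$ the same expression bounds the variance of the initial draw.

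After the iterations at level $t$, the size $n$ of cluster $i$ satisfies $\E n(n-1)\le\{Nw_i\Pi_t(\theta_i)\}^2$, and all new clusters have size one. Therefore
\[
Q_{t+1}\le\frac{L_{t+1}}{L_t}\Big(\Pi_t^2Q_t+\frac{2z_t^2\mu_t}{N}\Big).
\]
It follows that $Q_t\le z_t^2u_t\mu_t/N$, where $u_0=1$ and $u_{t+1}=(z_t/z_{t+1})(\Pi_t^2u_t+2)$. The variance of the stopped martingale is thus at most
\begin{equation}\label{eq:var}
N^{-1}\sum_{t\le T}\mu_t(u_t\phi_t^2)+4N^{-1}\sum_{t<T}\mu_t(\psi_t^2).
\end{equation}

We have $\Pi_t\le\exp\{-\sigma e^{\zeta(T-t)}A\ell_t\}$ and $A\ell_t\ge c$. So $u_t$ is bounded uniformly in $t$ and $T$, and \eqref{eq:var} is $O(T/N)$. Apply this with $g=1$ and with each integer level up to $T$ as the terminal level, keeping the schedule fixed. It shows that the probability of stopping is $O(T^2/N)$, and that $\hZ/z_T\to1$ in probability at level $T$.

Now take $g=f-\mu_T(f)$. By Chebyshev's inequality, it suffices to show that $N$ times \eqref{eq:var} has upper limit at most $C_{q,\zeta}$. Let $\mathcal Lg=A(\ell g)-ag$ and $\bar f=f-\mu(f)$. By \eqref{eq:gap}, $-\mathcal L$ has spectral gap at least $\lambda\inf a>0$ on $L^2(\mu)$. Since $\ell_t\asymp\ell$, comparison of Dirichlet forms and variances shows that $\mathrm{Id}-M_t$ has gap at least $ce^{-t}$. Beyond a fixed level, $M_t$ has holding probability at least $1/2$ and is positive semidefinite. The functions $\phi_t$ and $\psi_t$ are centred under $\mu_t$, so
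\[
\mu_t(\phi_t^2)+\mu_t(\psi_t^2)\le Ce^{-c(T-t)}.
\]
We may therefore pass to the limit in \eqref{eq:var} term by term, with $j=T-t$ fixed.

For fixed $j$, both $\phi_{T-j}$ and $\psi_{T-j-1}$ converge uniformly to $f_j:=e^{s_j\mathcal L}\bar f$, where $s_j=\sigma\sum_{i=1}^je^{\zeta i}$. Unrolling the recursion for $u_t$, and keeping only the earliest factor $\Pi^2$ in each product, gives
\[
\limsup_{T\to\infty}u_{T-j}\le2e+2\sum_{k\ge2}e^k\exp\{-2\sigma ae^{\zeta(k-1)}\}\le C_\zeta\{1+(\sigma a)^{-1/\zeta}\}.
\]
By the choice of $\sigma$, the right side has $L^{q\zeta}(\mu)$ norm at most $2C_\zeta$. By \eqref{eq:gap},
\[
\mu\{\bar f(-\mathcal L)^{-1}\bar f\}=\sup_g\{2\mu(\bar fg)+\mu(g\mathcal Lg)\}\le\frac{\mu(\bar f^2/a)}{\lambda}\le4\sigma .
\]
Since $e^{-2sx}\le1/(2sx)$, the spectral theorem gives $\mu(f_j^2)\le2\sigma/s_j\le2e^{-\zeta j}$ for $j\ge1$. Finally $|f_j|\le2$, so H\"older's inequality bounds the upper limit by
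\[
C_{q,\zeta}\sum_{j\ge0}\mu(f_j^2)^{1-1/(q\zeta)}.
\]
As $q\zeta>1$, this is at most a constant that depends only on $q$ and $\zeta$.\qed

\end{document}
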